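# Globally Stable k-Nearest Neighbor Imputation with Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Summary.** We construct a version of $k$-nearest neighbor imputation that is exact whenever no donor is used more than $\lambda$ times, and whose entire output changes in only $O(\lambda+k)$ tuples when one individual is added to or deleted from *any* dataset. We also show how to choose $\lambda$ privately. Every differentially private mechanism for complete data can then be run on imputed data, at every privacy budget. For fixed $k$, this replaces the heavy-tailed noise of Clifton, Hanson, Merrill and Merrill by an error of optimal order. It also answers their question about large workloads and synthetic data.

## 1. Introduction

A survey respondent who serves as a donor for missing values appears in the imputed file several times. With nearest neighbor imputation the number of appearances is unbounded, and one new respondent may supply every imputed value. This makes it hard to combine imputation with differential privacy (Dwork et al., 2006).

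Clifton et al. (2022) approached the problem through smooth sensitivity (Nissim et al., 2007). Let $L_\ell(D)$ be the largest number of incomplete tuples that $\ell$ additions or deletions can affect in a dataset $D$. They prove that $L_\ell(D)\le \ell L_1(D)$. Their main result is that an imputed count can be released with $\varepsilon$-differential privacy by adding

$$\frac{1+L_1(D)}{\ln 2}\,X,\qquad X\text{ having density}\propto\frac1{1+|x|^\gamma},\qquad \gamma=1+\frac{\varepsilon}{2\ln 2}. \tag{1}$$

Means and variances are treated similarly.

Three difficulties remain. First, (1) has infinite variance when $\varepsilon\le4\ln2$, and even the best smooth upper bound can leave an error of order $L_1(D)/\varepsilon^2$ (Example 6.1). Second, the method answers one query at a time, and its authors ask whether it can be combined with matrix mechanisms or synthetic data. Third, $L_1(D)$ accounts for all hypothetical donors. It is NP-hard to compute, and it can equal the number of incomplete tuples when each actual donor is used once (Examples 6.4 and 6.6).

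### 1.1. Problem Statement and Summary of Results

Let $I(D)$ be the imputed dataset, and let $M(D)\le L_1(D)$ be the largest number of times a donor in $D$ is used. For every $k$-nearest neighbor scheme and every integer $\lambda\ge1$, Theorems 4.4 and 4.5 give a deterministic, quadratic-time map $I_\lambda$ such that

$$I_\lambda(D)=I(D)\ \text{ if }M(D)\le\lambda,\qquad |I_\lambda(D)\,\Delta\, I_\lambda(D')|\le\max\{6\lambda+1,\,3k\}\ \text{ for all neighbors }D,D'.$$

For $k=1$ this is within a factor of three of the best possible bound.

Our main result, Theorem 5.4, gives two private rules for choosing $\lambda$. Each converts an arbitrary private mechanism for complete data into an $\varepsilon$-differentially private mechanism for incomplete data. For a count, the root mean squared errors are as follows, for every $\varepsilon>0$.

- Under the first rule the error is
$$O\Big(\min\Big\{\frac{L_1(D)+k}{\varepsilon},\ k\,L_{\lceil1/\varepsilon\rceil}(D)\Big\}\Big).$$
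For fixed $k$ this is locally minimax at every dataset satisfying a nondegeneracy condition (Theorem 6.3).
- Under the second rule the error is $O(\bar M\ln(e\bar M/k)/\varepsilon)$, where $\bar M=\max\{k,M(D)\}$. This rule takes $O(|D|^2\log|D|)$ comparisons and never computes $L_1$. Already for $k=1$, the logarithm is unavoidable (Theorem 6.5).

For a whole workload, the first rule multiplies the error of any matrix mechanism by only $O(L_1(D)+k)$. A factor of order $L_1$ is necessary (Theorem 6.2).

The additive $k$ is harmless when a constant fraction of the tuples are incomplete, since then $k=O(M(D))$. If $k$ is much larger than $L_1(D)$ and $\varepsilon>4\ln2$, the noise (1) can still be smaller for a single query. Our improvements are in order of magnitude: the constants are not optimized, and we report no experiments.

## 2. Related Work

### 2.1. Private Imputation and Donor Limits

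Das et al. (2022) and Mohapatra et al. (2024) show that imputing before a private analysis can multiply the privacy loss by the number of incomplete tuples. Das et al. avoid this by fitting an imputation model privately. Hu et al. (2024) bound the cost of non-private preprocessing in terms of its sensitivity. To our knowledge, none of these works improves (1) for nearest neighbor imputation.

Limits on donor reuse are standard in survey practice (Joenssen, 2013), and PrivATE (2025) uses one to calibrate the noise of a matching estimator. A limit alone does not stabilize the imputed dataset, as Clifton et al. observe for the hot deck.

### 2.2. General Mechanisms

Asi and Duchi (2020) relate private error to the local modulus of continuity, the benchmark used in Theorem 6.3. For one count with a public range of size $N$, the method of Linder et al. (2025) gives error $O((M(D)+1)\log N/\varepsilon)$ with constant probability, using $|D|^{O(\log N/\varepsilon)}$ evaluations. Borgs et al. (2018) extend any mechanism that is private on a fixed class of datasets, such as $\{M\le\lambda\}$, to all datasets. Their construction optimizes output densities over that class and is not efficient in general.

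### 2.3. Stable Projections

Stable transformations (McSherry, 2009) and Lipschitz extensions (Blocki et al., 2013; Kasiviswanathan et al., 2013) are widely used for graph data. Recent general reductions for node privacy are given by Jain et al. (2024), Hu et al. (2025) and Aden-Ali et al. (2026), all under approximate differential privacy. They do not apply directly here, because deleting a donor reattaches its donees to other donors.

We borrow several ideas from this literature. Lemma 4.3 adapts the observation of Day et al. (2016) that greedy insertion under a degree cap has stable degrees, although its edges are unstable. Keeping an edge only when it is early in the lists of its endpoints comes from Blocki et al. (2013). Gradually discounting vertices of atypical degree appears in Sealfon and Ullman (2019). Private selection of a Lipschitz constant is studied by Raskhodnikova and Smith (2016), and Hu et al. (2025) select a degree bound using linear programs.

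The new ingredients are a quota that reaches zero exactly when a donor starts turning donees away, and the smooth *lower* bound of Section 5.1.

## 3. Background

We use the model of Clifton et al. (2022). The possible tuples are divided into a set $T_c$ of complete tuples and a set $T_i$ of incomplete ones. Tuples carry labels, and we take $T_i$ to be infinite. A dataset is a finite set $D=D_c\cup D_i$ with $D_c\subseteq T_c$ and $D_i\subseteq T_i$. We write $d(D,D')=|D\Delta D'|$ and call $D,D'$ neighbors when $d(D,D')=1$.

A mechanism $\mathcal A$ is *$\varepsilon$-differentially private* if $\Pr[\mathcal A(D)\in O]\le e^\varepsilon\Pr[\mathcal A(D')\in O]$ for all neighbors and all events $O$. We use three standard facts (Dwork and Roth, 2014):

- At distance $h$, the same inequality holds with $e^{h\varepsilon}$ (group privacy).
- Privacy parameters add under adaptive composition.
- Adding independent Laplace noise of scale $\sigma/\varepsilon$ to each coordinate of a query of global $\ell_1$ sensitivity $\sigma$ is $\varepsilon$-differentially private.

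We write $\operatorname{rms}(Z)=(\mathbb E Z^2)^{1/2}$ and $z_+=\max\{z,0\}$. All constants in $O(\cdot)$ are absolute.

### 3.1. Nearest Neighbor Schemes

**Definition 3.1.** A *$k$-nearest neighbor scheme* gives each $x\in T_i$ a total order $<_x$ on $T_c$, and a value $g(x,P)$ for each $k$-element set $P\subseteq T_c$. The *donor set* $\operatorname{don}_D(x)$ consists of the first $\min\{k,|D_c|\}$ elements of $D_c$ under $<_x$. The *imputed dataset* is

$$I(D)=D_c\cup\{(x,g(x,\operatorname{don}_D(x))):x\in D_i\},$$

with the convention $I(D)=D_c$ if $|D_c|<k$.

No assumption is made on the orders or on $g$. A *complete dataset* is any finite set of complete tuples and pairs $(x,\text{value})$.

Let $c(D,D')$ consist of $D_i\Delta D'_i$ and those $x\in D_i\cap D_i'$ whose donor sets in $D$ and $D'$ differ. Then

$$L_\ell(D)=\max_{d(D,D')\le\ell}|c(D,D')|.$$

Adding $\ell$ incomplete tuples shows that $L_\ell(D)\ge\ell$. For any $t\in T_c$, whether or not it belongs to $D$, put

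$$\rho_D(x,t)=1+|\{y\in D_c:y<_xt\}|,\qquad N_D(t)=\{x\in D_i:\rho_D(x,t)\le k\}.$$

Thus $N_D(t)$ is the set of donees of $t$ in $D\cup\{t\}$. We define $M(D)=\max_{y\in D_c}|N_D(y)|$, with $M(D)=0$ if $D_c$ is empty. If $|D_c|\ge k$, counting donor–donee pairs gives $k|D_i|\le M(D)|D_c|$.

**Lemma 3.2.** *If $H\subseteq T_c$ and $|H|\le\ell$, then $|\bigcup_{t\in H}N_D(t)|\le L_\ell(D)$.*

PROOF. Let $D'=D\Delta H$, $t\in H$ and $x\in N_D(t)$. We show that $x\in c(D,D')$. If $t\in D$, then $x$ loses the donor $t$. Otherwise $t\in D'\setminus D$. If the donor set of $x$ were unchanged, it would omit $t$, and so it would consist of $k$ elements of $D_c$ preceding $t$. This contradicts $\rho_D(x,t)\le k$. ∎

## 4. Stable Data Imputation

In this section we define $I_\lambda$, bound its change between neighbors, and compare it with $I$.

### 4.1. Theoretical Framework

Fix an integer $\lambda\ge1$ and a public total order on $T_i$.

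**Definition 4.1.** Each $y\in D_c$ has a list $X(y)$, initially empty. It is *open* while its list has fewer than $2\lambda$ entries, and *full* otherwise.

(a) Process $D_i$ in the public order. Append each $x$ to the lists of the first $k$ open donors under $<_x$, or of all open donors if fewer than $k$ remain.

(b) Let $n(y)$ be the final length of $X(y)$. The donor $y$ *confirms* the first $\min\{n(y),\,2\lambda-n(y)\}$ entries of its list. Call this set $C(y)$.

(c) Let $P_x=\{y:x\in C(y)\}$, and define
$$I_\lambda(D)=D_c\cup\{(x,g(x,P_x)):x\in D_i,\ |P_x|=k\}.$$

The *excess* of $D$ is
$$\operatorname{ex}_\lambda(D)=\frac1\lambda\sum_{y\in D_c}(n(y)-\lambda)_+.$$

With linear-time selection, this takes $O(|D|^2)$ comparisons and at most $|D_i|$ evaluations of $g$.

**Example 4.2.** Step (a) alone is unstable. Take $k=1$ and donors at the points $1,\dots,r$ of a line. Place $2\lambda$ incomplete tuples at $i+0.1$ for each $i<r$, and process them from left to right. Group $i$ fills donor $i$. If donor $1$ is deleted, group $i$ fills donor $i+1$, so every assignment changes. However, the donors in the interior of this cascade are full in both runs, and step (b) makes them confirm nobody.

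### 4.2. Bounding Changes to the Imputed Dataset

Any two neighbors can be named so that one of the following holds:

(i) $D'=D\setminus\{t\}$ with $t\in D_c$;

(ii) $D'=D\cup\{t\}$ with $t\in T_i\setminus D$.

Primes refer to the run on $D'$. Put $b=n(t)$ in case (i) and $b=k$ in case (ii).

**Lemma 4.3.** *For each $y\in D'_c$ we have $n'(y)\ge n(y)$, and $X(y)\subseteq X'(y)$ unless $n'(y)=2\lambda$. Moreover,*
$$\sum_{y\in D'_c}(n'(y)-n(y))\le b.$$

PROOF. Perform the two runs in parallel. In case (ii), the run on $D$ waits while $t$ is processed. That step adds at most $k$ entries in total, all to primed lists.

We show by induction that each primed list is always at least as long as its unprimed counterpart. Consider the step for $x\in D_i$. Let $V,V'$ be the sets of open donors and $P,P'$ the sets chosen. The induction hypothesis gives $V'\subseteq V$. Hence $|P'|\le|P|$. Also $P\cap V'\subseteq P'$, since a donor has no more predecessors in $V'$ than in $V$.

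Consequently, if $y\in D'_c$ lies in $P\setminus P'$, its primed list already has length $2\lambda$. This completes the induction and proves the inclusion.

Summing $|P'|\le|P|$ over the steps gives $\sum_{D'_c}n'(y)\le\sum_{D_c}n(y)$ in case (i). In case (ii) the same holds with $k$ added on the right. The last claim follows. ∎

**Theorem 4.4.** *For all neighbors $D,D'$:*

*(a) $d(I_\lambda(D),I_\lambda(D'))\le\max\{6\lambda+1,3k\}$;*

*(b) if $\lambda\ge k$, then $|\operatorname{ex}_\lambda(D)-\operatorname{ex}_\lambda(D')|\le1$.*

PROOF. (a) Insert one entry anywhere in a list of length $n<2\lambda$. If $n<\lambda$, the confirmed set gains only that entry. If $n\ge\lambda$, the quota falls by one, which removes one entry, and the insertion changes the remaining prefix by at most one exchange. In either case the confirmed set changes in at most three elements.

We claim that for every $y\in D_c'$,
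$$|C(y)\Delta C'(y)|\le3(n'(y)-n(y)).\tag{2}$$
If $n'(y)<2\lambda$, then $X(y)\subseteq X'(y)$ by Lemma 4.3. Both lists are in the public order, so $X'(y)$ arises from $X(y)$ by $n'(y)-n(y)$ insertions, and (2) follows. If $n'(y)=2\lambda$, then $C'(y)$ is empty and $|C(y)|\le2\lambda-n(y)=n'(y)-n(y)$.

Set $P_x=\emptyset$ for $x\notin D_i$. Each $x\in D_i'$ contributes at most $|P_x\Delta P'_x|$ to $d(I_\lambda(D),I_\lambda(D'))$. Indeed, it contributes nothing if $P_x=P'_x$, and it contributes two only if $P_x,P'_x$ are different sets of size $k$.

The sum $\sum_x|P_x\Delta P_x'|$ counts the confirmations made in exactly one run. In case (ii), it is at most $3k$ by (2) and Lemma 4.3. In case (i), it is at most
$$|C(t)|+3n(t)\le2\lambda+2n(t)\le6\lambda,$$
and $t$ itself contributes one more to the distance.

(b) By Lemma 4.3, the sum of $(n'(y)-\lambda)_+-(n(y)-\lambda)_+$ over $D'_c$ lies in $[0,b]$. In case (ii), this interval lies in $[0,\lambda]$. In case (i), we must also subtract $(n(t)-\lambda)_+$, which gives a number in $[-\lambda,\lambda]$. ∎

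### 4.3. Bounding the Distance to Exact Imputation

Let $H=\{y:n(y)>\lambda\}$ and $F=\{y:n(y)=2\lambda\}$. Each member of $F$ contributes one to the excess, so $|F|\le\operatorname{ex}_\lambda(D)$.

**Theorem 4.5.** *For every dataset $D$,*
$$\lambda\operatorname{ex}_\lambda(D)\le\sum_{y\in H}(|N_D(y)|-\lambda),\tag{3}$$
$$d(I_\lambda(D),I(D))\le2\sum_{y\in F}|N_D(y)|+2\lambda(\operatorname{ex}_\lambda(D)-|F|).\tag{4}$$
*If $M(D)\le\lambda$, then $\operatorname{ex}_\lambda(D)=0$ and $I_\lambda(D)=I(D)$. In all cases,*
$$d(I_\lambda(D),I(D))\le2M(D)\operatorname{ex}_\lambda(D).$$

PROOF. A donor $y\notin F$ is open throughout the run, so $N_D(y)\subseteq X(y)$. Also,
$$\sum_{y\in D_c}n(y)\le\min\{k,|D_c|\}\,|D_i|=\sum_{y\in D_c}|N_D(y)|.$$
Removing the terms outside $H$ gives $\sum_Hn(y)\le\sum_H|N_D(y)|$, which is (3).

For (4) we may assume $|D_c|\ge k$, since otherwise both datasets equal $D_c$. Each tuple in $\bigcup_{y\in F}N_D(y)$ contributes at most two to the distance. Any other $x\in D_i$ is listed by exactly the members of $\operatorname{don}_D(x)$, none of which is full. It contributes nothing if they all confirm it, and one otherwise. A list has $2(n(y)-\lambda)_+$ unconfirmed entries, and summing over $y\notin F$ gives the second term of (4).

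If $M(D)\le\lambda$, then (3) forces the excess to vanish. Hence $F$ is empty and (4) gives distance zero. If $M(D)>\lambda$, the right side of (4) is at most $2M(D)\operatorname{ex}_\lambda(D)$. ∎

## 5. Differentially Private Imputation-based Mechanisms

If a suitable $\lambda$ is public, Theorem 4.4 and group privacy already allow any private mechanism to be run on $I_\lambda(D)$. A poor choice of $\lambda$ then affects accuracy but not privacy. We now choose $\lambda$ from the data.

### 5.1. A Smooth Lower Bound

Smooth sensitivity uses a slowly varying quantity that lies above the local sensitivity. Because $I_\lambda$ tolerates a few overloaded donors, we can use one that lies below $\max\{k,L_1(D)\}$.

**Definition 5.1.** Fix $\beta>0$. Let $\Lambda(D)$ be the minimum of
$$\mu+\beta\sum_{x\in D_i}\sum_{j=1}^k(1-w_{x,j})$$
subject to
$$\mu\ge k,\qquad1\ge w_{x,1}\ge\dots\ge w_{x,k}\ge0,\qquad\sum_{x\in D_i}w_{x,\rho_D(x,t)}\le\mu\quad\text{for all }t\in T_c.$$
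Here $w_{x,j}=0$ for $j>k$.

Only finitely many of these constraints are distinct, so the minimum is attained.

**Theorem 5.2.** *Let $D$ be any dataset.*

*(a) If $D'$ is a neighbor of $D$, then $\Lambda(D')\le(1+\beta)\Lambda(D)$.*

*(b) We have $k\le\Lambda(D)\le\max\{k,L_1(D)\}$, and $\Lambda(D)\le k(\beta+1/\ell)L_\ell(D)$ for every integer $\ell\ge1$.*

*(c) If $\lambda\ge\Lambda(D)$, then $\operatorname{ex}_\lambda(D)\le\Lambda(D)/(\beta\lambda)$.*

*(d) For every $\lambda$, we have $d(I_\lambda(D),I(D))\le2\Lambda(D)(\operatorname{ex}_\lambda(D)+2/\beta)$.*

PROOF. Write $\Lambda=\Lambda(D)$ and let $(\mu,w)$ be optimal for $D$.

(a) We give a feasible solution for $D'$ with the same $\mu$, whose objective is larger by at most $\beta\mu\le\beta\Lambda$.

If an incomplete tuple is deleted, discard its weights. If one is added, give it zero weights, at cost $\beta k\le\beta\mu$. If a complete tuple is added, no rank decreases, so $w$ remains feasible.

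Suppose that a complete tuple $t$ is deleted. Put $r_x=\rho_D(x,t)$ and
$$w'_{x,j}=\begin{cases}w_{x,j}&j<r_x,\\ w_{x,j+1}&j\ge r_x.\end{cases}$$
These weights are nonincreasing in $j$ and satisfy $w'\le w$. Let $s\in T_c$. If $t<_xs$, then $\rho_{D'}(x,s)=\rho_D(x,s)-1\ge r_x$, so the term of $x$ in the constraint for $s$ is unchanged. Otherwise the rank is unchanged and the term does not increase. Thus $(\mu,w')$ is feasible. The objective grows by $\beta\sum_xw_{x,r_x}$, which is at most $\beta\mu$ by the constraint for $t$.

(b) The lower bound is immediate. For the first upper bound, take all weights equal to one and apply Lemma 3.2 with $\ell=1$.

For the second, choose $\ell$ sets of the form $N_D(t)$ in succession, each covering as many new tuples as possible. Let $U$ be their union. By Lemma 3.2, $|U|\le L_\ell(D)$. For any $t$, each step covered at least $|N_D(t)\setminus U|$ new tuples, so $|N_D(t)\setminus U|\le L_\ell(D)/\ell$.

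Give weight zero to the tuples in $U$ and weight one to the others. Take $\mu=kL_\ell(D)/\ell$, which is at least $k$. This solution is feasible and has objective at most $k(\beta+1/\ell)L_\ell(D)$.

(c) For a fixed $x$, different members of $D_c$ have different ranks. Hence for every $G\subseteq D_c$,
$$\sum_{y\in G}|N_D(y)|\le\sum_{y\in G}\sum_{x\in D_i}w_{x,\rho_D(x,y)}+\sum_{x\in D_i}\sum_{j=1}^k(1-w_{x,j})\le\Lambda|G|+\frac\Lambda\beta.\tag{5}$$
Substituting $G=H$ in (3) gives $\lambda\operatorname{ex}_\lambda(D)\le(\Lambda-\lambda)|H|+\Lambda/\beta\le\Lambda/\beta$.

(d) By (4) and (5) with $G=F$, the distance is at most $2\Lambda/\beta+2\max\{\Lambda,\lambda\}\operatorname{ex}_\lambda(D)$. This suffices if $\lambda\le\Lambda$. Otherwise, apply (c) to the second term. ∎

### 5.2. The General Mechanism

From now on, $\beta=\varepsilon/24$ in Definition 5.1. Theorem 5.2(b) then gives
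$$\frac{\Lambda(D)}{\varepsilon}\le\min\Big\{\frac{\max\{k,L_1(D)\}}{\varepsilon},\ 2kL_{\lceil1/\varepsilon\rceil}(D)\Big\}.\tag{6}$$
We select $\lambda$ by an exponential mechanism (McSherry and Talwar, 2007).

**Definition 5.3.** Put $S(D)=\Lambda(D)$ under *Rule L*, and $S(D)=k$ under *Rule M*. Draw $\hat\lambda$ from $\{k,2k,4k,\dots\}$ with probabilities proportional to
$$u_D(\lambda)=\min\Big\{\frac\lambda{S(D)},\frac{S(D)}\lambda\Big\}^3\exp\Big(-\frac\varepsilon8\operatorname{ex}_\lambda(D)\Big).$$

**Theorem 5.4.** *Let $\varepsilon>0$. For each $\eta>0$, let $\mathcal B_\eta$ be any $\eta$-differentially private mechanism on complete datasets. Under either rule, the mechanism which returns*
$$\Big(\hat\lambda,\ \mathcal B_{\varepsilon/(14\hat\lambda)}\big(I_{\hat\lambda}(D)\big)\Big)$$
*is $\varepsilon$-differentially private. Moreover, let $Z=d(I_{\hat\lambda}(D),I(D))$.*

*(a) Under Rule L,*
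$$\operatorname{rms}(\hat\lambda)\le7\Lambda(D),\qquad\operatorname{rms}(Z)\le\frac{190\,\Lambda(D)}{\varepsilon}.$$

*(b) Under Rule M, with $\bar M=\max\{k,M(D)\}$,*
$$\operatorname{rms}(\hat\lambda)\le3\bar M,\qquad\operatorname{rms}(Z)\le\frac{71\,M(D)}{\varepsilon}\ln\frac{e\bar M}{k}.$$

PROOF. By Theorems 5.2(a) and 4.4(b), $\ln u_D(\lambda)$ changes by at most $3\beta+\varepsilon/8=\varepsilon/4$ between neighbors. The same holds for the logarithm of the normalizing sum, so $\hat\lambda$ is $\varepsilon/2$-differentially private. For fixed $\lambda\ge k$, Theorem 4.4(a) maps neighbors to complete datasets at distance at most $7\lambda$. By group privacy, the second output costs $\varepsilon/2$. Composition proves the privacy claim.

We use the following observation in both parts. Suppose that $C\ge1$ and $\Pr[\operatorname{ex}_{\hat\lambda}(D)>z]\le Ce^{-\varepsilon z/8}$ for all $z\ge0$. Then $\varepsilon\operatorname{ex}_{\hat\lambda}(D)/8$ is stochastically dominated by $\ln C$ plus a standard exponential variable, and so
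$$\operatorname{rms}(\operatorname{ex}_{\hat\lambda}(D))\le\frac8\varepsilon\big(\ln C+\sqrt2\big).\tag{7}$$

(a) Write $\Lambda=\Lambda(D)$. Since $\Lambda\ge k$, some candidate has the form $r\Lambda$ with $1\le r<2$. By Theorem 5.2(c), its weight is at least $r^{-3}e^{-3/r}$. This function decreases on $[1,2]$, so the normalizing sum is at least $e^{-3/2}/8>1/36$. Summing over the candidates,
$$\mathbb E\hat\lambda^2\le4\Lambda^2+36\Lambda^2\sum_{\lambda>2\Lambda}\frac\Lambda\lambda\le40\Lambda^2.$$

The cubic factors in $u_D$ sum to at most $16/7$. Thus (7) applies with $C=83>36\cdot16/7$, and gives $\operatorname{rms}(\operatorname{ex}_{\hat\lambda}(D))\le47/\varepsilon$. By Theorem 5.2(d), $\operatorname{rms}(Z)\le2\Lambda(47+48)/\varepsilon$.

(b) Let $2^Jk$ be the smallest candidate that is at least $\bar M$, so $2^Jk<2\bar M$. Its excess is zero by Theorem 4.5, and the normalizing sum is therefore at least $8^{-J}$. The candidate $2^{J+i}k$ has probability at most $8^{-i}$. Hence
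$$\mathbb E\hat\lambda^2\le(2^Jk)^2\Big(1+\sum_{i\ge1}4^i8^{-i}\Big)\le8\bar M^2.$$

The cubic factors now sum to $8/7$. Thus (7) applies with $C=8^{J+1}/7$, for which $\ln C\le3\ln(e\bar M/k)$. Finally, $Z\le2M(D)\operatorname{ex}_{\hat\lambda}(D)$ by Theorem 4.5, and $16(3+\sqrt2)<71$. ∎

**Remark 5.5.** The excess vanishes for $\lambda\ge M(D)$, so the distribution of $\hat\lambda$ has an explicit geometric tail. Given $S(D)$, it can be sampled after $O(\log|D|)$ runs of Definition 4.1. Rule M needs nothing else.

Rule L also solves a linear program with $k|D_i|+1$ variables. Suppose that the attributes defining distance have $R$ possible joint values and ties are broken by a fixed order on $T_c$. The constraint for $t$ then depends only on those attributes and on the position of $t$ among $D_c$ in that order. There are at most $R(|D_c|+1)$ such constraints.

### 5.3. Counts, Means and Variances

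**Corollary 5.6.** *Let $q(Y)=\sum_{z\in Y}\phi(z)$, where $0\le\phi\le1$. For every $\varepsilon>0$, the value $q(I(D))$ can be released with $\varepsilon$-differential privacy and root mean squared error*
$$O\Big(\min\Big\{\frac{L_1(D)+k}\varepsilon,\ kL_{\lceil1/\varepsilon\rceil}(D)\Big\}\Big)\quad\text{under Rule L},$$
$$O\Big(\frac{\bar M}\varepsilon\ln\frac{e\bar M}k\Big)\quad\text{under Rule M}.$$

PROOF. Let $\mathcal B_\eta$ add Laplace noise of scale $1/\eta$ to $q$. The error is at most $\operatorname{rms}(Z)+14\sqrt2\operatorname{rms}(\hat\lambda)/\varepsilon$. Apply Theorem 5.4 and (6). ∎

The mean and variance queries of Clifton et al. treat previously released estimates of the subpopulation size and mean as parameters. They are therefore constant multiples of queries of this form, and the corollary applies to them after scaling. Proportions are ratios of counts.

### 5.4. Workloads and Synthetic Data

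**Corollary 5.7.** *Let $Q$ map complete datasets to a normed space, with $\|Q(Y)-Q(Y')\|\le\sigma d(Y,Y')$. Let $0<\theta\le1$. Suppose that, for every $\eta$, the mechanism $\mathcal B_\eta$ estimates $Q(Y)$ with root mean squared error at most $a\eta^{-\theta}$ whenever $|Y|\le|D|$. Under Rule L, the mechanism of Theorem 5.4 estimates $Q(I(D))$ with root mean squared error at most*
$$a\Big(\frac{98\Lambda(D)}\varepsilon\Big)^\theta+\frac{190\,\sigma\Lambda(D)}\varepsilon.$$
*Under Rule M the bound is $a(42\bar M/\varepsilon)^\theta+71\sigma M(D)\ln(e\bar M/k)/\varepsilon$.*

PROOF. We have $|I_\lambda(D)|\le|D|$. By Minkowski's inequality, the error is at most $a(14/\varepsilon)^\theta\operatorname{rms}(\hat\lambda^\theta)+\sigma\operatorname{rms}(Z)$. Jensen's inequality gives $\operatorname{rms}(\hat\lambda^\theta)\le\operatorname{rms}(\hat\lambda)^\theta$. Now apply Theorem 5.4. ∎

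For example, a matrix mechanism such as that of McKenna et al. (2018) factors a workload as $W=UV$. It measures the queries $V$ with Laplace noise and then applies $U$. Let $v$ be the largest $\ell_1$ norm of a column of $V$. In the Euclidean norm we may take $\theta=1$, $a=\sqrt2\|U\|_Fv$ and $\sigma=\|U\|_Fv$. Under Rule L, the error on imputed data is thus $O(L_1(D)+k)$ times the error on complete data at the same $\varepsilon$.

Likewise, $\mathcal B_\eta$ may be any private generator of synthetic data. For a family of counts in the maximum norm we have $\sigma=1$, so the second error term does not depend on the size of the family.

## 6. Lower Bounds

Except in Theorem 6.3, we take $k=1$ and copy the donor's response. For binary responses, $q$ counts the ones. The bounds for private mechanisms use the standard group privacy argument (Hardt and Talwar, 2010; Asi and Duchi, 2020).

### 6.1. Dependence on Donee Changes

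**Example 6.1.** For $i=1,\dots,r$, place a donor with response $v_i$ at the point $10i$ of a line, and place $m$ incomplete tuples at $10i+1$. Call this dataset $D^v$. Each set $N_{D^v}(t)$ lies within one group, so $L_1(D^v)=m$.

Take all $v_i=0$, and let $0<\tau\le1$ and $j=\lceil1/\tau\rceil<r$. After the first $j$ donors are deleted, adding a donor with response $1$ at $10j$ changes the imputed count by $jm+1$. A $\tau$-smooth upper bound on local sensitivity changes by a factor of at most $e^\tau$ per step. Its value $S$ at $D^v$ therefore satisfies
$$S\ge e^{-\tau j}jm\ge \frac{m}{e^2\tau}.$$

The generalized Cauchy mechanism underlying (1) adds $(S/\tau)X$ with $\gamma\le1+\varepsilon/(2\tau)$. Finite variance requires $\tau<\varepsilon/4$. The density of $X$ is at most one, so its variance is at least $1/12$. For $\varepsilon\le1$, every such calibration thus has error $\Omega(m/\varepsilon^2)$ on this family. Rule L has error $O(m/\varepsilon)$.

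**Theorem 6.2.** *Let $\psi$ map responses to a normed space, and let $Q$ sum $\psi$ over a complete dataset. Suppose an $\varepsilon$-differentially private mechanism on the line estimates $Q(I(D))$ with root mean squared error at most $\alpha$ whenever $L_1(D)\le m$. Then, for every $r$, the sum $\sum_{i=1}^r\psi(v_i)$ can be estimated with error at most $\alpha/(m+1)$, with $2\varepsilon$-differential privacy under replacement of one $v_i$.*

PROOF. We have $Q(I(D^v))=(m+1)\sum_i\psi(v_i)$, and replacing one $v_i$ moves $D^v$ by distance at most two. Run the mechanism on $D^v$ and divide by $m+1$. ∎

The next result concerns an individual dataset. It needs a nondegeneracy condition, because changes of donor have no effect when $g$ is constant. The condition below holds, for instance, when each $g(x,\cdot)$ is injective.

**Theorem 6.3.** *Let $\varepsilon\le1$, $\ell=\lceil1/\varepsilon\rceil$ and $|D_c|\ge k+\ell$. Suppose $L_\ell(D)$ is attained at a dataset $D'$ for which every change of donor set changes the imputed value. Then there is a counting query for which every $\varepsilon$-differentially private mechanism has expected absolute error at least $L_\ell(D)/17$ at $D$ or at $D'$. Rule L has error $O(kL_\ell(D))$ at every dataset within distance $\ell$ of $D$.*

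PROOF. The hypothesis gives $d(I(D),I(D'))\ge L_\ell(D)$. Let the query count membership in the larger of $I(D)\setminus I(D')$ and $I(D')\setminus I(D)$. Its true answers $z,z'$ differ by at least $L_\ell(D)/2$.

Suppose both expected errors of $\mathcal A$ are at most $\alpha$. Since $\varepsilon\ell\le2$, group privacy gives
$$L_\ell(D)/2\le\mathbb E|\mathcal A(D)-z|+\mathbb E|\mathcal A(D)-z'|\le(1+e^2)\alpha.$$
This proves the lower bound.

By Theorem 5.2(a), $\Lambda$ grows by a factor of at most $e^{\beta\ell}\le e^{1/12}$ within distance $\ell$. The upper bound follows from Theorem 5.4(a) and (6), as in Corollary 5.6. ∎

### 6.2. Dependence on Actual Donor Use

**Example 6.4.** Let $u_1,\dots,u_m$ be distinct unit vectors in the plane. Place an incomplete tuple at each $u_j$ and a donor with response $0$ at each $3u_j$. We call this dataset an *$m$-wheel*. Each donor is used once, but a new donor at the center would serve all $m$ incomplete tuples. Thus $M=1$ and $L_1=m$. The noise (1) is proportional to $m$, whereas Rule M has error $O(1/\varepsilon)$.

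**Theorem 6.5.** *Consider nearest neighbor imputation in the plane with binary responses.*

*(a) Any map that agrees with $I$ whenever $M\le\lambda$ changes by at least $2\lambda+1$ tuples on some pair of neighbors.*

*(b) Let $\varepsilon\le1$ and $B\ge1$. Suppose an $\varepsilon$-differentially private mechanism $\mathcal A$ estimates $q(I(D))$ with expected absolute error at most $B/\varepsilon$ whenever $M(D)\le1$. For every integer $m\ge4eB$, there is a dataset $D'$ with $M(D')=m$ at which its expected absolute error is at least*
$$\frac m{4\varepsilon}\ln\frac m{4B}.$$

PROOF. (a) Add a donor with response $1$ at the center of a $\lambda$-wheel. Both datasets have $M\le\lambda$. The addition inserts one tuple and replaces $\lambda$ imputed tuples.

(b) Put $\kappa=\ln(m/(4B))\ge1$ and $h=\lfloor\kappa/\varepsilon\rfloor$, so that $h\ge\kappa/(2\varepsilon)$. Let $D$ consist of $h$ copies of the $m$-wheel with centers at least $10$ apart. Obtain $D'$ by adding a donor with response $1$ at every center. Then $M(D)=1$ and $M(D')=m$, and the true counts are $0$ and $h(m+1)$. By group privacy,
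$$\mathbb E|\mathcal A(D')|\le e^{\varepsilon h}\,\mathbb E|\mathcal A(D)|\le\frac m{4\varepsilon}\le\frac{hm}2.$$
The expected error at $D'$ is therefore at least $hm/2\ge m\kappa/(4\varepsilon)$. ∎

**Example 6.6.** Computing $L_1$ is NP-hard for Hamming distance. Given distinct strings $s_1,\dots,s_m\in\{0,1\}^p$, with $m\ge2$, and an integer $r\le p$, it is NP-complete to decide whether some string is within distance $r$ of all of them (Frances and Litman, 1997).

Place incomplete tuples at $(s_i,0^{r+1})$ and donors at $(s_i,1^{r+1})$. Break distance ties first in favor of more ones in the second block. A tuple $t$ whose second block is $1^{r+1}$ has $|N_D(t)|\le1$. For any other $t$, the set $N_D(t)$ consists of the incomplete tuples within distance $r$ of $t$. Since $L_1(D)=\max\{1,\max_t|N_D(t)|\}$, we have $L_1(D)=m$ exactly when the required string exists.

## 7. Conclusions and Future Work

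Nearest neighbor imputation can be made globally stable without altering it on datasets where donor use is bounded. Existing private mechanisms then apply to imputed data, and for fixed $k$ the resulting errors for counts have optimal order in the senses of Section 6.

We have not determined whether the term $3k$ in Theorem 4.4 can be removed, or whether the factor $k$ in Theorem 6.3 can be removed by a mechanism of this kind. For $k=1$, the best stability bound lies between $2\lambda+1$ and $6\lambda+1$. The constants in Theorem 5.4 would need to be reduced, and the method evaluated on survey data, before it could be recommended for a production release.
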